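# Depth as Regularization in Neural Network Gaussian Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

An infinitely wide deep network with random parameters is a Gaussian process, the NNGP. Lee et al. (2018) used this process with essentially no observation noise, so that its posterior mean interpolates the training labels. They found that its performance at large depth follows the order-to-chaos phase diagram. Later theory has been largely negative. In fixed dimension, interpolation with a ReLU kernel of fixed depth is inconsistent, and on a fixed dataset the kernel degenerates as depth grows.

We let the depth $L$ grow with the number $n$ of noisy examples on the sphere $S^d$, $d\ge3$, and determine exactly when the noise-free ReLU and tanh NNGPs are consistent. No choice of depth succeeds in the ordered phase. Outside it there is an explicit window of depths, which for tanh is polynomial in $n$ on the critical line and logarithmic in the chaotic phase. For a ReLU network without biases the window is $n^{1/d}\ll L\ll n$, and a suitable depth attains the minimax rate for every Sobolev smoothness up to $d-1$. The same holds for its neural tangent kernel. Depth alone therefore makes overfitting benign in fixed dimension.

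## 1 Introduction

The correspondence between wide networks and Gaussian processes reduces Bayesian prediction to a kernel computation. It does not say what depth contributes to that prediction. Lee et al. (2018) evaluated the NNGP over a grid of weight and bias variances, with a default observation noise of $10^{-10}$. At large depth, the best results gathered near the critical line of signal propagation. They attributed the deterioration away from this line to finite numerical precision.

Two questions remain. Does the phase diagram govern generalization in exact arithmetic? And can a deep NNGP that fits every noisy label learn the target, when a shallow one cannot?

For squared error, we answer both questions affirmatively. The mechanism is as follows. Outside the ordered phase, after a constant is subtracted and the kernel is rescaled, its value at a small angle $\theta$ is of order $(1+\theta/h)^{-\alpha}$. The width $h$ shrinks with depth, while the exponent $\alpha$ is set by the phase. If $nh^d$ is small, the peak around a typical training point contains no other training point, and it acts as observation noise. If $nh^\alpha$ is large, the tails still pool enough labels to recover the target. We show that $\alpha\le2$ for ReLU and tanh, so both conditions can hold when $d\ge3$.

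### 1.1 Related Work

The phases and their depth scales are due to Poole et al. (2016) and Schoenholz et al. (2017). Hayou et al. (2019) and Xiao et al. (2020) study how the kernels degenerate with depth. Bietti & Bach (2021) show that ReLU kernels of different fixed depths have essentially the same reproducing kernel Hilbert space (RKHS). Liang & Tran-Bach (2022) connect compositional kernels to branching processes, and we use this connection.

Rakhlin & Zhai (2019) and Buchholz (2022) prove that Laplace and Sobolev kernel interpolation is inconsistent in fixed dimension, even with a tuned bandwidth. Related negative results appear in Beaglehole et al. (2023) and Li et al. (2023). Positive results in high dimension rest on a ridge generated by the tail of the spectrum (Bartlett et al., 2020; Liang & Rakhlin, 2020). Local averaging with singular weights can also interpolate at optimal rates (Belkin et al., 2019).

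Three works are closest to ours.

- Haas et al. (2023) prove inconsistency for the ReLU NNGP and neural tangent kernel (NTK) at fixed depth. They restore consistency, with near-optimal rates, by adding a narrow spike to the kernel, realized through a modified activation that depends on $n$. We take from them the idea that a spike can act as a ridge in fixed dimension.
- Radhakrishnan et al. (2023) send depth to infinity before $n$ and obtain singular-kernel classifiers with a power-law singularity. These are consistent for classification when the activation is designed for the dimension.
- Agarwal et al. (2021) show that depth improves conditioning for normalized activations, and connect this to benign overfitting through the bounds of Bartlett et al.

To our knowledge, no earlier work characterizes consistency jointly in depth and sample size, or proves minimax rates for noisy interpolation with unmodified ReLU or tanh kernels in fixed dimension.

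### 1.2 Summary of Contributions

Theorem 1 gives a necessary and sufficient condition for consistency in each phase. It is summarized in Table 1, whose notation is defined in Section 2. Theorem 2 gives matching upper and lower bounds on the learning curve, and Corollary 3 gives the minimax rate.

**Table 1.** Depths at which the interpolating predictor is consistent. Here $a\ll b$ means $a/b\to0$.

| Kernel | Phase | $h$ | $\alpha$ | Consistent exactly when |
|---|---|---|---|---|
| tanh NNGP | ordered, $\chi_1<1$ | $1$ | – | never |
| tanh NNGP | critical, $\chi_1=1$ | $L^{-1/2}$ | $2$ | $n^{2/d}\ll L\ll n$ |
| tanh NNGP | chaotic, $\chi_1>1$ | $\chi_1^{-L/2}$ | $\frac{2\log(1/\chi_c)}{\log\chi_1}$ | $\chi_c^{-L}\ll n\ll\chi_1^{dL/2}$ |
| ReLU NNGP | ordered, $\sigma_b>0,\ \sigma_w^2<2$ | $1$ | – | never |
| ReLU NNGP | critical, $\sigma_b>0,\ \sigma_w^2=2$ | $L^{-1/2}$ | $1$ | $n^{2/d}\ll L\ll n^2$ |
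| ReLU NNGP | $\sigma_b=0$ or $\sigma_w^2>2$ | $L^{-1}$ | $1$ | $n^{1/d}\ll L\ll n$ |
| ReLU NTK | no biases | $L^{-1}$ | $1$ | $n^{1/d}\ll L\ll n$ |

The main difficulty is that a random sample can contain many pairs much closer than $h$, so the kernel matrix need not be well conditioned. We handle this with explicit interpolating functions and a moment recursion for the posterior covariance.

## 2 Depth regularizes the noise-free NNGP

### 2.1 Notation

Fix $d\ge3$, and let $\omega$ be the uniform probability measure on $S^d\subset\mathbb R^{d+1}$. Unlabelled norms and inner products of functions are those of $L^2(\omega)$. We write $g_j$ for the component of $g$ in the spherical harmonics of degree $j$, a space of dimension $N_j\asymp(1+j)^{d-1}$. The Sobolev norm is $\|g\|_{H^s}^2=\sum_j(1+j)^{2s}\|g_j\|^2$.

The examples $(x_i,y_i)$, $i\le n$, are i.i.d., with $\mathbb E[y\mid x]=f(x)$. The density of $x$ with respect to $\omega$ and the variance $\operatorname{Var}(y\mid x)$ both lie in $[1/C_0,C_0]$. For the kernel $K^L$ of a network with $L\ge1$ hidden layers, the noise-free posterior mean and its risk are

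$$\hat f(x)=K^L(x,X)K^L(X,X)^{-1}y,\qquad \mathcal E_{n,L}(f)=\mathbb E\|\hat f-f\|^2 .$$

A sequence of depths $L_n$ is *consistent* if $\mathcal E_{n,L_n}(f)\to0$ for every $f\in\bigcup_{s>0}H^s$.

The constants $C$, and those in $\lesssim$ and $\asymp$, may depend on $d$, $C_0$, the network hyperparameters other than depth, and any fixed exponents. They never depend on $n$ or $L$.

### 2.2 Review of the Kernel Recursion and Its Phases

The network receives a fixed multiple of $x$. With $c=x\cdot x'$ and some $q_0>\sigma_b^2$, the recursion is

$$K^0=\sigma_b^2+(q_0-\sigma_b^2)c,\qquad K^l=\sigma_b^2+\sigma_w^2\,\mathbb E_{z\sim\mathcal{GP}(0,K^{l-1})}[\phi(z(x))\phi(z(x'))],$$

where $\sigma_w>0$. Put $q_l=K^l(x,x)$, $c_l=K^l/q_l$ and $\beta_l=1-\sigma_b^2/q_l$. Thus $c_0=1-\beta_0+\beta_0c$.

**Tanh.** We assume $\sigma_b>0$, since otherwise every predictor is an odd function. As is customary, the inputs are scaled so that $q_0$ is the fixed point of the variance recursion. Then $c_l=R(c_{l-1})$ for a single map $R$, and the phase is determined by $\chi_1=R'(1)$. When $\chi_1>1$, the map has a fixed point $c^*\in(0,1)$ with slope $\chi_c=R'(c^*)\in(0,1)$.

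**ReLU.** Here $q_0$ is arbitrary. By Cho & Saul (2009),

$$q_l=\sigma_b^2+\tfrac{\sigma_w^2}{2}q_{l-1},\qquad c_l=1-\beta_l+\beta_l\kappa(c_{l-1}),\qquad \kappa(\cos\theta)=\frac{\sin\theta+(\pi-\theta)\cos\theta}{\pi}.$$

Without biases, the NTK is proportional to

$$\Theta^L(c)=\sum_{l=0}^Lc_l\prod_{i=l}^{L-1}\kappa'(c_i).$$

Using it in place of $K^L$ gives the mean predictor of an infinitely wide network trained to zero squared loss by gradient flow (Jacot et al., 2018).

### 2.3 Consistency and Learning Curves

Throughout, $h=h(L)$ and $\alpha$ are as in Table 1.

**Theorem 1.** *In the two ordered rows of Table 1, $\mathcal E_{n,L}(f)\gtrsim1$ for all $n$, $L$ and $f$. In every other row $0<\alpha\le2$, and a sequence of depths is consistent if and only if*

$$nh^d\to0\qquad\text{and}\qquad nh^\alpha\to\infty .$$

*In particular, a consistent sequence exists exactly when the network is not in the ordered phase.*

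**Theorem 2.** *Outside the ordered phase, fix $s,\gamma>0$. For all large $n$ and all depths with $nh^\alpha\ge1$ and $nh^d\le n^{-\gamma}$,*

$$\sup_{\|f\|_{H^s}\le1}\mathcal E_{n,L}(f)\asymp(nh^\alpha)^{-2\min\{1,\,s/(d-\alpha)\}}+
\begin{cases}(nh^d)^{\alpha/(d-\alpha)},&2\alpha<d,\\ nh^d\log\frac1{nh^d},&2\alpha=d,\\ nh^d,&2\alpha>d.\end{cases}\tag{1}$$

Balancing the two terms gives the following.

**Corollary 3.** *If $2\alpha<d$ and $0<s\le d-\alpha$, a depth with $nh^\alpha\asymp n^{(d-\alpha)/(2s+d)}$ has worst-case risk of order $n^{-2s/(2s+d)}$. For the ReLU NNGP and NTK without biases, this applies to all $d\ge3$ and $0<s\le d-1$, at depth*

$$L\asymp n^{(2s+1)/(2s+d)}.$$

This is the classical minimax rate of nonparametric regression (Stone, 1982).

### 2.4 The Spectrum of a Deep Kernel

Rescaling the kernel does not change $\hat f$, so we normalize it to

$$K=b+k(c),\qquad k(c)=\frac{K^L(c)-K^L(0)}{K^L(1)-K^L(0)}=\sum_{m\ge1}a_mc^m .$$

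Here $b\ge0$, $a_m\ge0$ and $\sum a_m=1$. Infinitely many $a_m$ are positive. The kernel matrix is therefore invertible when no two inputs are equal or antipodal, which holds almost surely.

The next proposition contains everything we need about the network. It is proved in Appendix A.

**Proposition 4.** *There is a constant $C_1$ such that, in every phase,*

$$\sum_{m>C_1t}a_m\le\frac12\sum_{m>t}a_m\qquad(t\ge h^{-2}).\tag{K1}$$

*Outside the ordered phase, $0<\alpha\le2$. Moreover, for small enough $h$, all $t\ge1$ and each parity $e\in\{0,1\}$,*

$$\sum_{m\le t}a_m\lesssim(th^2)^{\alpha/2},\tag{K2}$$

$$\sum_{t\le m\le Ct,\ m\equiv e\ (\mathrm{mod}\ 2)}a_m\gtrsim(th^2)^{\alpha/2}\exp(-Cth^2).\tag{K3}$$

Let $\mu_{m,j}$ be the eigenvalue of the kernel $(x\cdot x')^m$ on degree $j$. It vanishes unless $j\le m$ and $j\equiv m\pmod 2$, and $\sum_jN_j\mu_{m,j}=1$. Its explicit form (Azevedo & Menegatto, 2014) gives $\mu_{m,0}+\mu_{m,1}\asymp m^{-d/2}$ and

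$$\mu_{m,j+2}=\frac{m-j}{m+j+d+1}\,\mu_{m,j}.\tag{2}$$

Multiplying these ratios yields

$$\mu_{m,j}\lesssim m^{-d/2}e^{-j^2/(Cm)},\qquad \mu_{m,j}\gtrsim m^{-d/2}e^{-Cj^2/m}\quad\text{if }m\ge2j,\ m\equiv j\ (\mathrm{mod}\ 2).\tag{3}$$

The eigenvalues of $K$ are $\lambda_j=b\,1_{j=0}+\sum_ma_m\mu_{m,j}$. Outside the ordered phase, and for small $h$,

$$\lambda_j\lesssim h^\alpha j^{\alpha-d}\ \ (j\ge1),\qquad \lambda_j\gtrsim h^\alpha(1+j)^{\alpha-d}\ \ (j\le1/h),\tag{4}$$

$$\lambda_j\gtrsim h^de^{-\rho j}\ \ (j\ge0),\qquad\text{where }\rho=Ch.\tag{5}$$

For the upper bound, sum (K2) and (3) over dyadic ranges of $m$, using $\alpha<d$. For the lower bounds, use (K3) and (3) with $t=(1+j)^2$ when $j\le1/h$, and with $t=j/h$ otherwise.

Define

$$\Gamma=n\sum_jN_j\min(\lambda_j,1/n)^2,\qquad J=(nh^\alpha)^{1/(d-\alpha)}.$$

We always have $\Gamma\le2$. Suppose that $h$ is small, $nh^\alpha\ge1$ and $nh^d\le1/2$, so that $1\le J\le1/h$. Split the sum at $J$ and at $1/h$. Using (4) and $\sum_{j\ge1}N_j\lambda_j\le1$, we get

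$$\Gamma\asymp\frac{J^d}{n}+nh^{2\alpha}\sum_{J<j\le1/h}j^{2\alpha-d-1}+nh^d .\tag{6}$$

Since $J^d/n=(nh^d)^{\alpha/(d-\alpha)}$, this has the order of the second term in (1). The bound $\Gamma\gtrsim nh^d$ follows from (5) and does not need $nh^\alpha\ge1$.

## 3 Generalization of the posterior mean

### 3.1 Contraction of the Posterior Covariance

Write $\hat f=\sum_iy_iu_i$, so that $u_i(x_{i'})=\delta_{ii'}$, and put $If=\sum_if(x_i)u_i$. Then

$$\mathcal E_{n,L}(f)\asymp B(f)+V,\qquad B(f)=\mathbb E\|f-If\|^2,\qquad V=n\,\mathbb E\|u_n\|^2 .$$

Let $\mathcal H$ be the RKHS of $K$, with $\|g\|_{\mathcal H}^2=\sum_j\|g_j\|^2/\lambda_j$. Let $\mathcal H_m$ be its subspace of functions vanishing at $x_1,\dots,x_m$. The reproducing kernel $K_m$ of $\mathcal H_m$ is the posterior covariance after $m$ observations. Let $T_m$ be its integral operator on $L^2(\omega)$, and put $v=K_{n-1}(x_n,x_n)$.

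On $\mathcal H$, the map $g\mapsto g-Ig$ is the orthogonal projection onto $\mathcal H_n$. The reproducing property gives

$$u_n=K_{n-1}(\cdot,x_n)/v,\qquad 1/v=\|u_n\|_{\mathcal H}^2=\min\{\|g\|_{\mathcal H}^2:g\in\mathcal H_{n-1},\ g(x_n)=1\},\tag{7}$$

$$T_0g-IT_0g=T_ng,\qquad \langle g,T_ng\rangle=\sup_{u\in\mathcal H_n}\frac{\langle g,u\rangle^2}{\|u\|_{\mathcal H}^2}\qquad(g\in L^2).\tag{8}$$

In particular, $\|u\|^2\le\|T_n\|\,\|u\|_{\mathcal H}^2$ for $u\in\mathcal H_n$.

**Lemma 5.** *For every fixed integer $a\ge2$ and all $n\ge a+2$, we have $\mathbb E\operatorname{tr}T_{n-1}^a\lesssim n^{1-a}\Gamma$.*

*Proof.* We track the expected rank-one update, as in the analysis of randomly pivoted Cholesky (Chen et al., 2025). Observing $x$ subtracts $K_m(\cdot,x)K_m(x,\cdot)/K_m(x,x)$ from $K_m$. For $m\ge1$ we have $K_m(x,x)\le2-2k(x\cdot x_1)\le4$. Hence

$$\mathbb E[T_{m+1}\mid x_1,\dots,x_m]\preceq T_m-T_m^2/(4C_0).$$

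If $0\preceq P\preceq Q$, Jensen's inequality in an eigenbasis of $P$ gives $\operatorname{tr}P^a\le\operatorname{tr}(Q^{a-1}P)$. So $F_m=\mathbb E\operatorname{tr}T_m^a$ satisfies

$$F_{m+1}\le F_m-\mathbb E\operatorname{tr}T_m^{a+1}/(4C_0).$$

Let $\Phi(\tau)=\sum_jN_j\min(\lambda_j,\tau)^a$. The ordered eigenvalues of $T_m$ are at most those of $T_0$, so

$$\operatorname{tr}T_m^{a+1}\ge\tau\big(\operatorname{tr}T_m^a-\Phi(\tau)\big)\qquad(\tau>0).$$

Taking $\tau_m=4C_0(a+1)/(m+1)$ gives, for $m\ge a$,

$$\binom{m+1}{a+1}F_{m+1}\le\binom m{a+1}F_m+\binom ma\Phi(\tau_m).$$

Sum over $a\le m\le n-2$ and use $\Phi(\tau_m)\le(n\tau_m)^a\Phi(1/n)$. The result is $F_{n-1}\lesssim\Phi(1/n)\le n^{1-a}\Gamma$. ∎

Put $\Lambda=1+\big(\mathbb E(n\|T_{n-1}\|)^4\big)^{1/4}$. Lemma 5 shows that $\Lambda\lesssim n^{1/a}$ for each fixed $a\ge4$ and large $n$. Appendix B removes this loss when $nh^d$ is polynomially small.

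**Lemma 6.** *Under the hypotheses of Theorem 2, $\Lambda\lesssim1$.*

### 3.2 The Ridge Created by Depth

The next lemma says that a label can typically be fitted at bounded RKHS cost, by a function concentrated on a region of volume $h^d$. It implies $K(X,X)\succeq C^{-1}\operatorname{diag}(1/D_i)$, which is the implicit ridge.

**Lemma 7.** *Suppose that (5) holds and $nh^d\le1$. There are random weights $D_i\ge1$, depending only on the inputs, with*

$$\mathbb E[D_i^{7/5}\mid x_i]\le1+Cnh^d .$$

*For every $t\in\mathbb R^n$ there is a function $w\in\mathcal H$ with $w(x_i)=t_i$ and*

$$\|w\|_{\mathcal H}^2\lesssim\sum_iD_it_i^2,\qquad\|w\|^2\lesssim h^d\sum_iD_it_i^2 .$$

*Proof.* **A local norm.** For $g$ entire on $\mathbb C^{d+1}$ and $x\in S^d$, define

$$|g|_x=\max_{\xi\perp x,\ |\xi|=1}\big|g(x\cosh\rho+\mathrm i\,\xi\sinh\rho)\big| .$$

This is subadditive and submultiplicative in $g$.

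Let $P_j$ be the Gegenbauer polynomial of $S^d$, normalized by $P_j(1)=1$. By the Funk–Hecke formula, the average of $g(x\cos\theta+\xi\sin\theta)$ over $\xi$ has components $P_j(\cos\theta)g_j$. Each such identity extends analytically to $\theta=\mathrm i\rho$.

Laplace's integral (see Atkinson & Han, 2012) states that $P_j(\cosh\rho)=\mathbb E(\cosh\rho+\zeta\sinh\rho)^j$, where $\zeta$ is a coordinate of a uniform point on $S^{d-1}$. Restricting to $\zeta\ge1/2$ gives $P_j(\cosh\rho)\gtrsim e^{\rho j/2}$. Parseval's identity and (5) now give

$$\|g\|^2+h^d\|g\|_{\mathcal H}^2\lesssim\int|g|_x^2\,d\omega(x).\tag{9}$$

**Interpolating functions.** Let $G_i(z)=\exp(-(1-z\cdot x_i)/h^2)$. On the sphere $G_i(x)=e^{-|x-x_i|^2/(2h^2)}$, and $|G_i|_x\lesssim G_i(x)$ because $\cosh\rho-1\lesssim h^2$. With $r_{il}=|x_i-x_l|$, set

$$\psi_i=G_i\prod_{l\ne i}\varphi_{il},\qquad
\varphi_{il}(z)=\begin{cases}\dfrac{1-G_l(z)}{1-G_l(x_i)},&r_{il}\ge h,\\[3mm] G_i(z)\,\dfrac{(z-x_l)\cdot(x_i-x_l)}{r_{il}^2},&r_{il}<h.\end{cases}$$

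Then $\psi_i(x_l)=\delta_{il}$. In the first case $|\varphi_{il}|_x\le(1+CG_l(x_i))(1+CG_l(x))$. In the second case $|\varphi_{il}|_x\lesssim h/r_{il}$. Therefore $|\psi_i|_x\lesssim G_i(x)A_iU_i(x)$, where

$$A_i=\prod_{l\ne i}\big(1+C(1+h/r_{il})G_l(x_i)\big),\qquad U_i(x)=\prod_{l\ne i}(1+CG_l(x)).$$

Take $w=\sum_it_i\psi_i$. Since $\sum_lG_l(x)\le U_i(x)$ for every $i$, Cauchy–Schwarz gives

$$|w|_x^2\lesssim\sum_it_i^2\,G_i(x)A_i^2U_i(x)^3 .$$

Let $D_i$ be the average of $A_i^2U_i(x)^3$ under the probability measure proportional to $G_i\,d\omega$. Because $\int G_i\,d\omega\asymp h^d$, (9) gives both norm bounds.

**Moments.** Fix $x_i$ and $x$. Then $(A_i^2U_i(x)^3)^{7/5}$ is a product of $n-1$ independent factors. The only singularity in a factor is $(h/r_{il})^{14/5}$, which is integrable because $14/5<d$. Each factor therefore has mean at most

$$1+Ch^d+C\int_0^\infty(1+h/r)^{14/5}e^{-r^2/(2h^2)}r^{d-1}\,dr\le1+Ch^d .$$

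By Jensen's inequality, $\mathbb E[D_i^{7/5}\mid x_i]\le e^{Cnh^d}\le1+C'nh^d$. ∎

### 3.3 Deep Kernels

**Proposition 8.** *Outside the ordered phase, there is $\varepsilon_0>0$ such that the following hold when $n\ge10$ and $nh^d\le\varepsilon_0$.*

1. *$V\asymp\Gamma$.*
2. *$B(f)\lesssim\Lambda^2\sum_j\|f_j\|^2\min\{1,(n\lambda_j)^{-2}\}$ for every $f\in L^2$.*
3. *$B(g)\gtrsim\min\{1,(n\lambda_j)^{-2}\}$ for every harmonic $g$ of degree $j$ with $\|g\|=1$.*

*Proof.* **Upper bound on $V$.** Put $Q=\|K_{n-1}(\cdot,x_n)\|^2/v$, so that $V=n\,\mathbb E[Q/v]$. Let $(\tau_r,e_r)$ be the eigenpairs of $T_{n-1}$. Then $Q$ is the average of the $\tau_r$ with weights $\tau_re_r(x_n)^2/v$, which sum to one. Jensen's inequality and Lemma 5 give

$$\mathbb E[vQ^a]\lesssim\mathbb E\operatorname{tr}T_{n-1}^{a+1}\lesssim n^{-a}\Gamma\qquad(a=1,6).$$

By (7) and Lemma 7, $1/v\lesssim D_n$. The event $D_n\le2$ thus contributes at most $Cn\,\mathbb E[vQ]\lesssim\Gamma$ to $V$.

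Since $D_n\ge1$, we also have $\mathbb E[D_n^{7/5};D_n>2]\lesssim\mathbb E[D_n^{7/5}]-1\lesssim nh^d$. By Hölder's inequality, the event $D_n>2$ contributes at most

$$n\,(\mathbb E[vQ^6])^{1/6}\,\big(\mathbb E[v^{-7/5};D_n>2]\big)^{5/6}\lesssim\Gamma^{1/6}(nh^d)^{5/6}\lesssim\Gamma .$$

**Upper bound on $B$.** Write $f=f^{\rm lo}+f^{\rm hi}$, where $f^{\rm lo}$ contains the finitely many degrees with $\lambda_j>1/n$. By (8),

$$\mathbb E\|f^{\rm lo}-If^{\rm lo}\|^2\le\mathbb E\|T_n\|^2\sum_{\lambda_j>1/n}\frac{\|f_j\|^2}{\lambda_j^2}\le\Lambda^2\sum_{\lambda_j>1/n}\frac{\|f_j\|^2}{(n\lambda_j)^2}.$$

Let $w$ be the function of Lemma 7 with values $f^{\rm hi}(x_i)$. Then $If^{\rm hi}=Iw$ and $\|w-Iw\|^2\le\|T_n\|\,\|w\|_{\mathcal H}^2$. By exchangeability and $T_n\preceq T_{n-1}$,

$$\mathbb E\|If^{\rm hi}\|^2\lesssim\mathbb E\big[(nh^d+n\|T_{n-1}\|)\,D_n\,f^{\rm hi}(x_n)^2\big].$$

Condition on $x_n$, which is independent of $T_{n-1}$. Hölder's inequality with exponents $7/2$ and $7/5$ bounds the right side by $C\Lambda\|f^{\rm hi}\|^2$. This proves part 2.

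**Lower bounds.** Let $g$ be a unit harmonic of degree $j$, and let $w$ be the function of Lemma 7 with values $g(x_i)$. Take $\varepsilon_0$ small. By Markov's inequality, with probability at least $1/2$,

$$\|w\|_{\mathcal H}^2\le Cn,\qquad\|w\|^2\le Cnh^d\le\tfrac14 .$$

On this event $g-w\in\mathcal H_n$, $\langle g,g-w\rangle\ge1/2$, and $\|g-w\|_{\mathcal H}^2\lesssim1/\lambda_j+n$. By (8),

$$\mathbb E\langle g,T_ng\rangle\gtrsim\min(\lambda_j,1/n).\tag{10}$$

Part 3 follows because $g-Ig=T_ng/\lambda_j$.

Finally, $v\le4$ gives $V\gtrsim n\,\mathbb E\operatorname{tr}T_{n-1}^2\ge n\,\mathbb E\operatorname{tr}T_n^2$. Squaring (10) and summing over an orthonormal basis of harmonics gives $V\gtrsim\Gamma$. ∎

### 3.4 Shallow or Ordered Kernels

When $nh^d$ is not small, fitting one label disturbs a volume of order at least $1/n$. The argument covers the infinitely smooth tanh kernels as well as the ReLU kernels.

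**Proposition 9.** *In every phase and for every $\varepsilon>0$, there is $\delta>0$ such that $nh^d\ge\varepsilon$ implies $V\ge\delta$.*

*Proof.* Constants in this proof may depend on $\varepsilon$. Choose an integer $j\ge\max(3,1/h)$ with $j^d\asymp n$, such that the harmonics of each parity up to degree $j$ span at least $4C_0n$ dimensions. Let $\bar\lambda=\max(\lambda_j,\lambda_{j+1})$.

**The posterior variance is not too small.** By (2), the eigenvalues decrease within each parity class. Hence $K\succeq\bar\lambda\Pi$, where $\Pi$ is a projection kernel of rank $p\ge4C_0n$ with constant diagonal $p$.

Under the prior $\Pi$, the posterior variance given $n-1$ points lies in $[0,p]$ and has $\omega$-mean at least $p-n$. It is therefore below $p/2$ at $x_n$ with probability at most $2C_0n/p\le1/2$. Posterior variance is monotone in the kernel, so

$$v\gtrsim j^d\bar\lambda\quad\text{with probability at least }1/2.\tag{11}$$

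**High degrees contribute little.** We claim that $\tau=\sum_{i>Aj}N_i\lambda_i$ is an arbitrarily small multiple of $j^d\bar\lambda$ once the constant $A$ is large. Expand $\lambda_i=\sum_ma_m\mu_{m,i}$ and fix an integer $r\ge1$.

By (K1) and (3), the terms with $m>C_1^rj^2$ contribute at most

$$\sum_{m>C_1^rj^2}a_m\le2^{1-r}\sum_{j^2<m\le C_1j^2}a_m\lesssim2^{-r}j^d\bar\lambda .$$

For $m\le C_1^rj^2$ and $i\ge4j$, (2) gives

$$\mu_{m,i}\le(\mu_{m,j}+\mu_{m,j+1})\exp\!\big(-i^2/(CC_1^rj^2)\big).$$

These terms contribute at most $2\bar\lambda\sum_{i>Aj}N_i\exp(-i^2/(CC_1^rj^2))$. Choosing first $r$ and then $A$ proves the claim.

**Conclusion.** Choose $A$ so that $\tau\le v/4$ on the event in (11). Split $u_n$ at degree $Aj$ and use (7):

$$1=u_n(x_n)\le C(Aj)^{d/2}\|u_n\|+\sqrt{\tau/v}.$$

On that event $\|u_n\|^2\gtrsim1/n$. Thus $V\gtrsim1$. ∎

### 3.5 Proofs of the Main Theorems

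Put $s'=\min(s,d-\alpha)$. When $J\ge1$ and $nh^d\le\varepsilon_0$, (4) gives $\min\{1,(n\lambda_j)^{-2}\}\lesssim((1+j)/J)^{2s'}$ for all $j$. Proposition 8 then yields

$$B(f)\lesssim\Lambda^2J^{-2s'}\|f\|_{H^s}^2.\tag{12}$$

*Proof of Theorem 2.* Proposition 8 and (6) identify $V$ with the second term of (1). Lemma 6 and (12) bound the worst-case bias by $CJ^{-2s'}$, which is the first term.

For the matching lower bound, apply part 3 of Proposition 8 and (4) to harmonics of degrees $1$ and $\lceil J\rceil$, normalized in $H^s$. Their biases are at least of order $J^{-2(d-\alpha)}$ and $J^{-2s}$, respectively. ∎

*Proof of Theorem 1.* In the ordered phase $h=1$, so Proposition 9 applies to every $n$ and $L$.

In the other phases, suppose that $L_n$ is consistent. Proposition 9 forces $nh^d\to0$. Part 3 of Proposition 8 with $j=1$, together with (4), then forces $nh^\alpha\to\infty$.

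Conversely, suppose that both limits hold. Then $J\to\infty$, and $V\asymp\Gamma\to0$ by (6). For the bias, divide the indices into two sets.

- Where $nh^d\le n^{-1/4}$, Lemma 6 gives $\Lambda\lesssim1$, so (12) tends to zero.
- Elsewhere $J^{d-\alpha}\ge n^{1-5\alpha/(4d)}\ge n^{1/6}$. Using $\Lambda\lesssim n^{1/a}$ with $a$ large, (12) again tends to zero.

Finally, $0<\alpha\le2<d$ by Proposition 4, so the windows in Table 1 are nonempty. ∎

### 3.6 Relationship to Deep Signal Propagation

Take $L_n=\lceil n^\gamma\rceil$ with $2/d<\gamma<1$. By Theorem 1, the tanh NNGP is then consistent **if and only if its hyperparameters lie on the critical line**. The two sides of the line fail for different reasons. On the ordered side the predictor retains the label noise. On the chaotic side it loses the signal once $L$ exceeds $\xi_c\log n$, where $\xi_c=1/\log(1/\chi_c)$ is the correlation depth scale of Schoenholz et al. Neither failure involves rounding error.

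For ReLU the picture is one-sided. In exact arithmetic, the whole region $\sigma_w^2>2$ has the same window as the network without biases.

Lee et al. report classification accuracy, which is unchanged by rescaling $\hat f$. Our lower bounds on squared error therefore do not transfer directly to their figures. The upper bounds do apply to classification, since they use only an upper bound on the label variance. If the class probabilities lie in some $H^s$, then regression on one-hot labels followed by an argmax approaches the Bayes error throughout the windows of Table 1.

## 4 Conclusion and Future Directions

For ReLU and tanh, the edge of the ordered phase is the exact boundary for benign overfitting in the NNGP. Beyond it, depth acts as a regularization parameter. This gives a statistical separation between deep and shallow ReLU kernels that their function spaces do not reveal: bounded depth leaves a constant risk, while growing depth attains the minimax rate.

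Our results take the width to infinity first, keep the hyperparameters fixed, and have constants that depend on $d$. It would be useful to treat data on general submanifolds, hyperparameters that approach the critical line as $n$ grows, and widths comparable to the depth. The dimensions $d=1,2$ need a different argument, because close pairs make the moments in Lemma 7 diverge.

## Appendix A: Coefficients of the Deep Kernels

This appendix proves Proposition 4. Throughout, $M=h^{-2}$.

### A.1 From Generating Functions to Coefficients

We use an elementary Tauberian estimate.

**Lemma 10.** *Let $\nu$ be a finite measure on the nonnegative integers. The following hold with a constant $A$ that depends only on $\alpha$ and the implied constants.*

*(a) Suppose $\nu\{0\}=0$ and $F(t)=\int e^{-m/t}d\nu(m)\lesssim(t/M)^{\alpha/2}$ for $t\ge1$. Then $\nu[1,t]\lesssim(t/M)^{\alpha/2}$. At any $t\ge1$ where $F(t)\gtrsim(t/M)^{\alpha/2}$, we also have $\nu(t/A,At]\gtrsim(t/M)^{\alpha/2}$.*

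*(b) Suppose $F(t)=\int(1-e^{-m/t})\,d\nu(m)\lesssim(M/t)^{1/2}$ for $t>0$. Then $\nu(t,\infty)\lesssim(M/t)^{1/2}$. At any $t$ where $F(t)\gtrsim(M/t)^{1/2}$, we also have $\nu(t/A,At]\gtrsim(M/t)^{1/2}$.*

*Proof.* The upper bounds are Markov's inequality.

In (a), the ranges $m\le t/A$ and $m>At$ contribute at most $CA^{-\alpha/2}(t/M)^{\alpha/2}$ and $e^{-A/2}F(2t)$ to $F(t)$. In (b), they contribute at most $(2/A)F(t/A)$ and $\nu(At,\infty)$, both $O(A^{-1/2}(M/t)^{1/2})$.

For large $A$, at least half of $F(t)$ therefore comes from the middle range, where the integrand is at most one. ∎

To prove (K3), it suffices to establish two facts for each parity: (K3) itself for $t\ge M$, and the hypotheses of (a), with the lower bound on a range $t_0\le t\le M$ for some constant $t_0\ge1$. Indeed, if $At_0t\le M$, apply (a) at $At_0t$. Otherwise use (K3) at $\max(t,M)\le At_0t$.

### A.2 The ReLU NNGP

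Let $\eta_l=\beta_0\cdots\beta_l=(q_0-\sigma_b^2)(\sigma_w^2/2)^l/q_l$. In the three ReLU NNGP rows of Table 1, respectively, $\eta_l$ decays geometrically, is of order $1/(l+1)$, or is of order one. In each case $\sum_{l<L}\sqrt{\eta_l}\asymp1/h$.

For $c\in[0,1)$ put $z=(1-c)^{-1/2}$ and $z_l=(1-c_l)^{-1/2}$. Then $z_l=\Psi(z_{l-1})/\sqrt{\beta_l}$, where

$$\Psi(z)=\big(1-\kappa(1-z^{-2})\big)^{-1/2}.$$

Near zero, $1-\kappa(1-\epsilon)=\epsilon\big(1-\frac{2\sqrt2}{3\pi}\sqrt\epsilon+\cdots\big)$ is analytic in $\sqrt\epsilon$. Also $\kappa(c)>c$ and $\kappa'(c)>0$ on $[0,1)$. Hence, for $z\ge1$,

$$\Psi(z)-z\asymp1,\qquad|\log\Psi'(z)|\lesssim z^{-2}.$$

In particular $z_l\gtrsim1+l$.

The variables $w_l=\sqrt{\eta_l}\,z_l$ satisfy $w_0=z$ and $w_l-w_{l-1}\asymp\sqrt{\eta_{l-1}}$. Moreover $dw_L/dz=\prod_{l<L}\Psi'(z_l)\asymp1$. Viewing $w_L$ as a function of $c$, we obtain

$$w_L(0)\asymp1/h,\qquad w_L(c)-w_L(0)\asymp z-1 .$$

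Since $k(c)=1-w_L(0)^2/w_L(c)^2$,

$$k(c)\asymp\min\{1,h(z-1)\}.\tag{13}$$

Next, $k'(1)=w_L(0)^2\asymp M$ and $k'(c)/k'(1)=\prod_{l<L}(1-\arccos(c_l)/\pi)$. Here $\arccos c_l\asymp\sqrt{\eta_l}/w_l$ and $z\le w_l\le z+C/h$. It follows that

$$h^2\big(k'(1)-k'(c)\big)\asymp\min\{1,\sqrt{1-c}/h\}.\tag{14}$$

Set $c=e^{-1/t}$. Lemma 10(a) and (13) give (K2) with $\alpha=1$. Lemma 10(b), applied to $\nu=\sum_mh^2ma_m\delta_{m-1}$, gives

$$\sum_{m>t}a_m\asymp\sum_{t<m\le Ct}a_m\asymp(M/t)^{3/2}\qquad(t\ge M).$$

This proves (K1).

It remains to separate the parities. Write $k=\tilde k\circ c_1$, where the nonconstant coefficients of $\tilde k$ are nonnegative. We have $\tilde k(c_1(0))=0$ and $\tilde k(c_1(1/2))\lesssim h$. Taylor expansion at $c_1(0)$ therefore gives $\tilde k',\tilde k''\lesssim h$ there, and hence on all of $[0,c_1(0)]$.

Consequently, on $[-1,0]$ we have $|k|\lesssim h$, and $k'$ is $\frac12$-Hölder with constant $O(h)$. Both parts $(k(c)\pm k(-c))/2$ thus satisfy (13) for $z$ above a constant, and (14), provided $h$ is small. Applying Lemma 10 to each part gives (K3).

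### A.3 The ReLU NTK

Now $\beta_l=1$ and $z_l\asymp z+l$. By Section A.2, $dz_l/dz\asymp1$ and

$$\prod_{i=l}^{L-1}\kappa'(c_i)=\frac{dc_L}{dc_l}\asymp\Big(\frac{z_l}{z_L}\Big)^3,\qquad\frac{dc_l}{dz}\asymp z_l^{-3},\qquad\frac{d\log\kappa'(c_i)}{dz}\asymp z_i^{-2}.$$

Differentiating the formula for $\Theta^L$ gives

$$\frac{d\Theta^L}{dz}\asymp\sum_{l=0}^L\Big(\frac{z_l}{z_L}\Big)^3\Big(z_l^{-3}+c_l\frac{L-l}{z_lz_L}\Big)\asymp\frac{L^2}{(L+z)^2}.$$

Integration gives (13), together with $1-k(c)\asymp\min\{1,\sqrt{1-c}/h\}$.

For negative $c$, write

$$\Theta^L(c)=c\,\kappa'(c)F(\kappa(c))+\Theta^{L-1}(\kappa(c)),$$

where $F$ is the derivative of the $(L-1)$-fold iterate of $\kappa$. It has nonnegative coefficients that sum to one. Both $F$ and $\Theta^{L-1}$ are therefore Lipschitz on $[0,1/\pi]$, uniformly in $L$, the latter by the derivative bound above. Since $\Theta^L(1)-\Theta^L(0)\asymp L$, the function $k$ is $\frac12$-Hölder on $[-1,0]$ with constant $O(h)$.

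Apply both parts of Lemma 10 to $\sum_ma_m\delta_m$ and, for small $h$, to its even and odd parts. This gives (K1)–(K3) as before, with tails of order $(M/t)^{1/2}$.

### A.4 The Tanh NNGP

**A mixture formula.** The logistic law is a Gaussian scale mixture (Andrews & Mallows, 1974). Explicitly, let $S=\sum_{i\ge1}E_i/(2i^2)$ with independent standard exponentials $E_i$. Then

$$\mathbb Ee^{-t^2S/2}=\frac{\pi t/2}{\sinh(\pi t/2)},\qquad\tanh x=\mathbb E\operatorname{sign}(x+\sqrt S\,g),\quad g\sim\mathcal N(0,1).$$

With $q=q_0$ and an independent copy $S'$ of $S$, it follows that

$$R(c)=\frac{\sigma_b^2}{q}+\frac{2\sigma_w^2}{\pi q}\,\mathbb E\arcsin(\varrho c),\qquad\varrho=\big((1+S/q)(1+S'/q)\big)^{-1/2}.\tag{15}$$

So $R$ is a probability generating function. For odd $m$, its coefficient $r_m$ is of order $m^{-3/2}(\mathbb E(1+S/q)^{-m/2})^2$. For even $m>0$ it vanishes. The inequalities

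$$e^{-mS/(2q)}\le(1+S/q)^{-m/2}\le e^{-mS/(4q)}+2^{-m/2}$$

give $e^{-C\sqrt m}\lesssim r_m\lesssim e^{-\sqrt m/C}$ for odd $m$. Hence the binomial moments $b_p=\sum_m\binom mpr_m$ satisfy

$$(p/C)^p\le b_p\le(Cp)^p.\tag{16}$$

For the lower bound, keep the single odd index $m\in\{p^2,p^2+1\}$.

**The bound $\alpha\le2$.** For $0\le x<y\le\pi/2$, concavity of the cosine gives $\sin y-\sin x\ge(y-x)\sqrt{\cos x\cos y}$. Thus each function $F(c)=\arcsin(\varrho c)$ satisfies

$$F(1)-F(c)\le(1-c)\sqrt{F'(c)F'(1)}\qquad(0\le c\le1).$$

By (15) and Cauchy–Schwarz, so does $R$. In the chaotic phase, taking $c=c^*$ gives $\chi_c\chi_1\ge1$, which is $\alpha\le2$.

**Moments of the branching process.** Let $W$ be the size of generation $L$ of the Galton–Watson process with offspring generating function $R$. Given $W$, let $Z$ be binomial with parameters $W$ and $\beta_0\in(0,1)$. Then

$$a_m=\mathbb P(Z=m\mid Z>0),\qquad\mathbb P(Z>0)\asymp\mathbb P(W>0).$$

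Write $\chi=\chi_1$. In all three phases $M\asymp\sum_{l\le L}\chi^l$. Put $\Delta_p=M+p\max(1,\chi^L)$. We claim that $m_p(L)=\mathbb E\binom Wp$ satisfies

$$\chi^L(\Delta_p/C)^{p-1}\le m_p(L)\le\chi^L(C\Delta_p)^{p-1}\qquad(p\ge2).\tag{17}$$

By the chain rule, $m_p(L)$ is the coefficient of $t^p$ in the $L$-fold iterate of the polynomial $\sum_{i=1}^pb_it^i$. By (16), this polynomial is at most $\chi t(1+Ct)$ for $0\le t\le1/(Cp)$. Start from $t=1/(C'\Delta_p)$ with $C'$ large. By induction, the $l$th iterate is at most $2\chi^lt$ for all $l\le L$. So $m_p(L)t^p\le2\chi^Lt$, which is the upper bound.

For the lower bound, use the term $b_pt^p$ in only the first or only the last composition. This gives $m_p(L)\ge b_p\max(\chi^{L-1},\chi^{(L-1)p})$, which suffices unless $\chi=1$ and $p\le L$. In that case

$$m_p(l+1)\ge m_p(l)+(p-1)b_2\,m_{p-1}(l),$$

so $m_p(L)\ge(p-1)!\binom L{p-1}b_2^{p-1}\ge(L/C)^{p-1}$. This proves (17).

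**Upper tails.** Let $Y$ be either $W$ or $Z$, and let $Y^*$ have the size-biased law $\mathbb P(Y^*=m)=m\,\mathbb P(Y=m)/\mathbb EY$.

The $p$th factorial moment of $Y^*-1$ is $(p+1)!\,m_{p+1}(L)/\chi^L$, multiplied by $\beta_0^p$ when $Y=Z$. For integers $y\ge1$, the product $(y-1)\cdots(y-p)$ is at most $y^p$, and it is at least $(y/2)^p$ when $y\ge2p$. Hence (17) gives

$$\|Y^*\|_{L^p}\asymp p\Delta_p\quad\text{uniformly in integers }p\ge1.$$

Since $\Delta_{2p}\le2\Delta_p$, the Paley–Zygmund inequality gives $\mathbb P(Y^*>p\Delta_p/C)\ge e^{-Cp}$.

For $t\ge M$, choose the least $p\ge1$ with $p\Delta_p/C\ge t$. Then $p\Delta_p\lesssim t$ and $p\lesssim t/M$. For large $C_1$, Markov's inequality gives $\mathbb P(Y^*>C_1t)\le\frac12e^{-Cp}$. Undoing the size bias,

$$\mathbb P(t<Y\le C_1t)\ \ge\ \frac{\mathbb EY}{2C_1t}\,e^{-Cp}\ \ge\ \mathbb P(Y>C_1t).\tag{18}$$

With $Y=Z$, this proves (K1) in every phase.

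**Lower tails.** Assume now that $\chi\ge1$, and write $R_r$ for the $r$th iterate of $R$. We show that $\mathbb P(W>0)\asymp\chi^L/M$ and that, for a constant $t_0$,

$$\mathbb E[e^{-W/t}\mid W>0]=\frac{R_L(e^{-1/t})-R_L(0)}{1-R_L(0)}\asymp(t/M)^{\alpha/2}\qquad(t_0\le t\le M).\tag{19}$$

If $\chi=1$, put $o_r=R_r(0)$. Kolmogorov's estimate for a critical process of finite variance gives $1-o_r\asymp1/(r+1)$ (Athreya & Ney, 1972). Also $o_{r+1}-o_r\asymp(1-o_r)^2$. Choose $r\asymp t$ with $o_r\le e^{-1/t}\le o_{r+1}$. The numerator in (19) lies between $o_{L+r}-o_L$ and $o_{L+r+1}-o_L$, so it is of order $r/L^2$. The denominator is of order $1/L$. This proves (19) with $\alpha=2$.

If $\chi>1$, the denominator is of order one and $c^*-R_L(0)\asymp\chi_c^L$. Fix $o_0\in(c^*,1)$, and let $(o_r)_{r\in\mathbb Z}$ be its two-sided orbit under $R$. Since $R$ is $C^2$ on $[0,1]$,

$$o_r-c^*\asymp\chi_c^r,\qquad1-o_{-r}\asymp\chi^{-r}\qquad(r\ge0).$$

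Choose $r$ with $o_{-r}\le e^{-1/t}\le o_{-r-1}$, so that $\chi^r\asymp t$ and $r\le L+C$. The numerator is then of order $\chi_c^{L-r}\asymp(t/M)^{\alpha/2}$. This proves (19).

The upper bound in (19) extends to all $t\ge1$, by monotonicity below $t_0$ and trivially above $M$. Since $\mathbb E[e^{-Z/t}\mid W]\le e^{-\beta_0W/(2t)}$, Lemma 10(a) gives (K2).

Finally, combining (18) and (19) as in Section A.1 gives

$$\mathbb P(t\le W\le Ct\mid W>0)\gtrsim(t/M)^{\alpha/2}e^{-Ct/M}\qquad(t\ge1).$$

Apply this at $C't$ with $C'$ large. Given $W\ge C't$, the binomial variable $Z$ lies in $[t,W]$ and has a prescribed parity with probability at least $1/4$. This proves (K3) and completes the proof of Proposition 4. ∎

## Appendix B: The Norm of the Posterior Covariance

We prove Lemma 6. Let $j_0=\lceil J\rceil$ and $p=\sum_{j\le j_0}N_j$. Then $p\lesssim J^d\le n^{1-\gamma'}$ for some $\gamma'>0$. Let $K^>$ be the part of $K$ in degrees above $j_0$, and let $X'=(x_1,\dots,x_{n-1})$.

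**Reduction to a Gram matrix.** We use the matrix Chernoff bound (Tropp, 2012). If independent positive semidefinite $p\times p$ matrices have norm at most $r$, and their sum has mean at least $\mu$ times the identity, then the sum is at least $\mu/2$ times the identity with probability at least $1-pe^{-\mu/(8r)}$.

Apply it to the evaluation vectors of the harmonics of degree at most $j_0$, with $r=p$ and $\mu=(n-1)/C_0$. With probability $1-O(n^{-2})$, every $g$ of degree at most $j_0$ satisfies $\sum_{i<n}g(x_i)^2\gtrsim n\|g\|^2$.

Let $g\in\mathcal H_{n-1}$ have $\|g\|_{\mathcal H}\le1$, and split it at degree $j_0$ as $g^\le+g^>$. By (4), $\|g^>\|^2\lesssim1/n$. On the event above,

$$n\|g^\le\|^2\lesssim\sum_{i<n}g^\le(x_i)^2=\sum_{i<n}g^>(x_i)^2\le\|K^>(X',X')\| .$$

Therefore $n\|T_{n-1}\|\lesssim1+\|K^>(X',X')\|$.

**A dominating kernel.** Put $t=(j_0+2)^2$. For $j>j_0$, choose $j'\in\{j_0+1,j_0+2\}$ and $m'\in\{t,t+1\}$ with the parity of $j$. The ratio in (2) increases with $m$, so (3) and (4) give

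$$\sum_{m<t}a_m\mu_{m,j}\le\lambda_{j'}\frac{\mu_{m',j}}{\mu_{m',j'}}\lesssim\frac{J^d}{n}\,\mu_{m',j}.$$

Thus $K^>\preceq\bar k(x\cdot x')$ as kernels, where

$$\bar k(c)=C\frac{J^d}{n}(c^t+c^{t+1})+\sum_{m\ge t}a_mc^m .$$

It suffices to bound the row sums $\sum_l\bar k(|x_i\cdot x_l|)$.

**Row sums.** Every summand is $O(1)$. Given $x_i$, the off-diagonal summands are independent. By (K2), their total mean is at most

$$C+Cn\sum_{m\ge t}a_mm^{-d/2}\lesssim1+nh^\alpha J^{\alpha-d}\lesssim1 .$$

Let $\theta_{il}=\min(|x_i-x_l|,|x_i+x_l|)$. Again by (K2), each summand is at most $CJ^d/n+C(h/\theta_{il})^\alpha$.

The expected number of $l\ne i$ with $\theta_{il}\le hn^{\gamma/(2d)}$ is $O(n^{-\gamma/2})$. So there are at most $\lceil8/\gamma\rceil$ such indices, with probability $1-O(n^{-3})$. Each remaining summand is bounded by a negative power of $n$. By the scalar Chernoff bound, their sum is $O(1)$ with probability $1-O(n^{-3})$.

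A union bound over the rows gives $n\|T_{n-1}\|\lesssim1$ outside an event of probability $O(n^{-2})$. By Cauchy–Schwarz and Lemma 5 with $a=8$, that event contributes $O(n^{1/2}\cdot n^{-1})$ to $\mathbb E(n\|T_{n-1}\|)^4$. Hence $\Lambda\lesssim1$. ∎
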